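# How Tight Can On-the-Fly Reachability Be? An Exact Polynomial-Time Threshold in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tightly an efficient algorithm can enclose the future state of an unknown control-affine system, given exact samples from one trajectory, bounds on the vector field and its Lipschitz constants, and one piecewise-constant control signal. We compare the width of the enclosure with the largest width of the tube formed by the trajectories of all data-consistent systems, up to an inverse-polynomial additive tolerance. Let $\lambda$ bound the product of the horizon and the Lipschitz bound. For fixed $\lambda$ and fixed state dimension, linear programming achieves every factor above $1+\sinh\lambda$ in polynomial time. Achieving any factor below $1+\sinh\lambda$ is NP-hard for every $\lambda>0$, already with three states and ten inputs. Methods that enclose a differential inclusion, such as `DaTaReach`, achieve no finite factor. Finally, every constant factor becomes NP-hard if the control signal ranges over a box, or if the benchmark is the width at the final time only.

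## I. Introduction

Suppose that a vehicle is damaged in operation and must predict its motion from its own recent trajectory. Many models fit the data, and a safe prediction has to cover all of them. Part of the width of such a prediction is due to missing data, and the rest is due to the algorithm. This paper determines how small the second part can be made in polynomial time.

We work in the setting of Djeumou, Vinod, Goubault, Putot, and Topcu [1]. Their algorithm `DaTaReach` bounds the unknown vector field at each state and encloses the solutions of the resulting differential inclusion. The suboptimality bound of their controller scales with the width of the enclosure. An inclusion, however, forgets that the values of the vector field at different states belong to one model. We show that this can cost an unbounded factor.

Our main result identifies the best factor that an efficient method can guarantee. For a given control signal, a fixed number $n\ge3$ of states, and at least ten inputs, the threshold is
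$$1+\sinh\lambda$$
relative to the widest section of the exact tube, unless P = NP. Theorem 1 gives the algorithm, and Theorem 2 gives the matching lower bound.

The hyperbolic sine has a short explanation. If the exact tube has width $W$, an efficient method can resolve everything except a rapid fluctuation of the state with standard deviation $W/2$. This fluctuation is uncorrelated with the slowly accumulating error $e$, so the two add in quadrature. On a unit horizon, $\dot e=\lambda\sqrt{W^2/4+e^2}$, and each side of the enclosure moves by $(W/2)\sinh\lambda$.

**Related work.** The approach of [1] has been extended to noisy data and further side information [2], [3], and to barrier functions [4]. It shares its pointwise Lipschitz bounds with set-membership identification [5]. Zonotope methods give sound enclosures in discrete time [6]. To our knowledge, none of these works bounds its conservatism relative to the exact data-consistent tube of a Lipschitz system. The lower bounds of [7] concern the number of sampled trajectories. Here the data are fixed and the obstacle is computational.

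Our linear program combines the Sherali–Adams hierarchy [8] with the homogenization used in disjunctive programming [9]. It is related to occupation-measure relaxations for uncertain systems [10]. Its analysis uses the conditioning technique of [11], [12].

Norm maximization over polytopes is known to be hard [13], also approximately [14]. The version that we need is a variant of the reduction in [15], [16], and we claim no novelty for it. The new ingredients are its encoding in trajectory data of fixed dimension and the two matching dynamical estimates.

All proofs appear in the Appendix.

## II. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm and $(x)_k$ for the $k$th component of $x$. The interval hull of a bounded set $\mathcal S$ is the smallest closed box containing it. Its width $\operatorname{wd}(\mathcal S)$ is the Euclidean norm of the vector of side lengths of that box.

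### A. Consistent Systems

Consider the dynamics
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
with $f$ and $G$ unknown. As in [1], the data $\mathscr T_N=\{(x_i,\dot x_i,u_i)\}_{i=1}^N$ are samples of one trajectory. The input between samples is not recorded.

The side information consists of bounds $L_{f_k}$ and $L_{G_{k,l}}$ on the Lipschitz constants of the entries, and a bound $M$ on their absolute values. Optionally, it includes *decoupling*: certain entries do not depend on certain states.

**Definition 1 (Consistent system).** A pair $(f,G)$ is consistent if it satisfies the side information and $\dot x_i=f(x_i)+G(x_i)u_i$ for all $i$.

Following [2], we do not require differentiability. Our lower bounds also hold if consistent systems must be $\mathscr C^1$, as in [1].

### B. Problem Statement

An *instance* consists of data and side information admitting a consistent system, an initial state $\xi$, a horizon $T$, and a piecewise-constant signal $v:[0,T]\to\mathbb R^m$. All numbers are rational. Let $\mathcal R(t)$ be the set of states that consistent systems reach from $\xi$ at time $t$ under $v$. Define
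$$W=\sup_{t\in[0,T]}\operatorname{wd}(\mathcal R(t)),\qquad \ell_k=L_{f_k}+\sum_{l=1}^m L_{G_{k,l}}\sup_t|(v(t))_l|.$$
A *$\lambda$-instance* is an instance with $T\|\ell\|\le\lambda$. The number $B=nM(1+\sum_l\sup_t|(v(t))_l|)$ bounds the speed of the state.

**Problem 1 (Over-approximation with factor $\kappa$).** Given an instance and a rational $\varepsilon>0$, compute a box $\mathcal R^+$ such that
$$\mathcal R(T)\subseteq\mathcal R^+,\qquad \operatorname{wd}(\mathcal R^+)\le\kappa W+\varepsilon .$$

An algorithm is *efficient* if its running time is polynomial in the input length and in $BT/\varepsilon$.

## III. Over-Approximations Based on Linear Programming

We rescale time so that $T=1$ and $\|\ell\|\le\lambda$.

### A. Discretization of the Consistent Systems

Fix a tolerance $\eta>0$, a step $h=1/J$, and a finite set $\Gamma\subset\mathbb R^n$. A *field* is a sequence $F=(F_0,\dots,F_{J-1})$ of maps $\Gamma\to\mathbb R^n$. A *path* of $F$ is a sequence $y_0,\dots,y_J\in\Gamma$ with
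$$\Big\|y_j-\xi-h\sum_{i<j}F_i(y_i)\Big\|_\infty\le\eta\quad\text{for all }j. \tag{1}$$

**Lemma 1 (Polytope of fields).** Fix $n$ and $\lambda$. In time polynomial in the input length and $B/\eta$, one can compute $J$, $\Gamma$, and a set $\mathcal P$ of fields, given as a linear image of a bounded rational polytope, such that:

1. Every $F\in\mathcal P$ satisfies $|(F_i(x)-F_i(x'))_k|\le\ell_k\|x-x'\|+\eta$.
2. Every $F\in\mathcal P$ has a path with $\operatorname{dist}(y_j,\mathcal R(jh))\le\eta$ for all $j$.
3. Every point of $\mathcal R(1)$ is within $\eta$ of the endpoint of a path of some $F\in\mathcal P$.

The proof rests on the fact that consistency is a linear condition on the values of $f$ and $G$.

### B. Conditioning on Finitely Many States

A *condition* $\alpha$ is a set of pairs $(j,b)\in\{0,\dots,J\}\times\Gamma$. The pair $(j,b)$ stands for the event $y_j=b$. We write $\alpha+(j,b)$ for $\alpha\cup\{(j,b)\}$.

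Fix an order $r\ge1$. For each $\alpha$ with $|\alpha|\le r+1$, introduce variables $p^\alpha\ge0$ and $\Phi^\alpha\in p^\alpha\mathcal P$. This membership is a linear constraint after homogenizing the inequalities that describe $\mathcal P$. Require $p^\emptyset=1$, and $p^\alpha=0$ whenever $\alpha$ contains two pairs with the same time index. For all $|\alpha|\le r$ and all $j$, require
$$\sum_{b\in\Gamma}\big(p^{\alpha+(j,b)},\Phi^{\alpha+(j,b)}\big)=(p^\alpha,\Phi^\alpha), \tag{2}$$
$$\Big\|\sum_{b\in\Gamma}p^{\alpha+(j,b)}(b-\xi)-h\sum_{i<j}\sum_{b\in\Gamma}\Phi_i^{\alpha+(i,b)}(b)\Big\|_\infty\le\eta\,p^\alpha. \tag{3}$$

> **Algorithm 1.** Over-approximation of order $r$.
> 1. Compute $J$, $\Gamma$, and $\mathcal P$ from Lemma 1.
> 2. Accept $b^\star\in\Gamma$ if the constraints above are feasible with $p^{\{(J,b^\star)\}}=1$.
> 3. Return the interval hull of the accepted points, enlarged by $[-\eta,\eta]^n$.

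**Theorem 1 (Upper bound).** Fix $n$, $\lambda>0$, and $\delta>0$. There are an order $r=r(n,\lambda,\delta)$ and a constant $C=C(n,\lambda)$ such that Algorithm 1 with $\eta=\varepsilon/C$ is efficient and, on every $\lambda$-instance with $n$ states, returns $\mathcal R^+\supseteq\mathcal R(T)$ with
$$\operatorname{wd}(\mathcal R^+)\le\operatorname{wd}(\mathcal R(T))+(\sinh\lambda+\delta)W+\varepsilon .$$
In particular, it solves Problem 1 with factor $1+\sinh\lambda+\delta$.

The proof finds a condition under which one more observation of the state says almost nothing about the accumulated error. Under that condition, the standard deviation of the state is, on average over time, at most $W/2$ plus a small term.

## IV. Lower Bounds for Efficient Algorithms

### A. A Gap Problem for Subspaces

**Lemma 2 (Flat vectors).** For every $\delta\in(0,1)$, it is NP-hard to distinguish between the following cases for a rational subspace $\mathcal V_0\subseteq\mathbb R^{d_0}$ with $d_0\ge1/\delta$:

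- YES: $\mathcal V_0$ contains a vector in $\{-1,1\}^{d_0}$.
- NO: every $a\in\mathcal V_0$ satisfies $\|a\|_1\le\delta d_0\|a\|_\infty$.

### B. Encoding a Subspace in a Trajectory

Fix a rational $\delta\in(0,1/4)$, and divide $[0,1]$ into $d$ equal closed cells $I_1,\dots,I_d$. Choose $\mathscr C^2$ piecewise polynomials $\psi_j:\mathbb R\to[0,1]$ with rational coefficients as follows.

For $j<d$, the function $\psi_j$ vanishes outside $I_j$. It increases to $1$ over the first $\delta/2$ fraction of $I_j$, stays at $1$, and decreases to $0$ over the last $\delta/2$ fraction. The function $\psi_d$ rises in the same way and then stays at $1$.

Let $K=O(d^2/\delta^2)$ be an integer bound on all $|\psi_j'|$ and $|\psi_j''|$. For $a\in\mathbb R^d$, put $\Psi_a=\sum_j(a)_j\psi_j$.

We use $n=3$ and $m=10$, and write the state as $(s,z)$ with $z=(z_2,z_3)$. The Lipschitz bounds are a rational $L>0$ for $f_2$ and $f_3$, one for $G_{k,l}$ with $k\in\{2,3\}$ and $l\le7$, and zero for all other entries. We take $M=4+L$.

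**Lemma 3 (Encoding via data).** Let $\mathcal V\subseteq\mathbb R^d$ be a rational subspace, and let $1/\mu$ be an integer exceeding a fixed polynomial in its description length. In time polynomial in that length and $1/\mu$, one can compute samples of a single trajectory ending at the origin with the following properties.

1. Every consistent system has $f_1=1$ and $G_{1,1}=0$. Moreover, for $k=2,3$ there is $a^k\in\mathcal V\cap[-1,1]^d$ with
$$f_k(s,0)=0,\qquad G_{k,1}(s,0)=\Psi_{a^k}'(s)/K\qquad\text{for } s\in\{\mu,2\mu,\dots,1\}.$$
2. Let $a^2,a^3\in\mathcal V\cap(-1,1)^d$. Let $\varphi:\mathbb R^2\to\mathbb R$ be $\mathscr C^1$ and $L$-Lipschitz, with $\varphi(z)=0$ for $z=0$ and for $\|z\|\ge1$. Then some $\mathscr C^1$ consistent system has $f_k(s,z)=\varphi(z)$ and $G_{k,1}(s,z)=\Psi_{a^k}'(s)/K$ for $k=2,3$.

This can be done in either of two settings:

- **(A)** There is no decoupling information, and the data come from one fixed smooth system.
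- **(B)** Decoupling information is given, and the data come from $\dot x=(1,0,0)+((u)_8,(u)_9,(u)_{10})$.

The proof builds a grid of wires in the state space. Horizontal wires carry variables, vertical wires enforce equations, and samples connect them at selected crossings.

### C. Hardness of Tighter Over-Approximations

**Theorem 2 (Matching lower bound).** Fix $\lambda>0$ and $\kappa<1+\sinh\lambda$. Unless P = NP, no efficient algorithm solves Problem 1 with factor $\kappa$ on $\lambda$-instances with $n=3$, $m=10$, and a constant control signal. This holds in each of the settings (A) and (B).

Idle states and inputs extend the theorem to all $n\ge3$ and $m\ge10$.

**Remark 1.** In setting (A), the data attain some of the Lipschitz bounds. In setting (B), the true $f$ and $G$ are constant, so every nonzero Lipschitz bound is loose.

The next result explains two choices made in Problem 1.

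**Theorem 3 (Variants with no constant factor).** Fix $\lambda>0$, $n=3$, and $m=10$. Unless P = NP, no efficient algorithm achieves any constant factor on $\lambda$-instances after either of the following changes:

1. The benchmark $W$ is replaced by $\operatorname{wd}(\mathcal R(T))$.
2. The signal $v$ is replaced by the set of all piecewise-constant signals with values in a given box, with $\mathcal R(t)$ and $\ell$ taken over that set.

The reachability problem of [1] allows sets of control signals, so the second statement applies to its general form.

## V. Comparison with Existing Approaches

Call a method *inclusion-based* if it encloses all solutions of some inclusion $\dot x\in\mathcal H(x)$, where $\mathcal H(x)$ contains $f(x)+G(x)v$ for every $\mathscr C^1$ consistent system. By [1, Theorems 1 and 2], `DaTaReach` is of this form. So is any refinement that computes optimal pointwise bounds and integrates the inclusion exactly.

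**Theorem 4 (Differential inclusions).** For every $\lambda>0$ and every $\kappa$, there is a $\lambda$-instance with $n=3$, $m=10$, and a constant control signal on which every inclusion-based method returns a set of width greater than $\kappa W$.

This theorem needs no complexity assumption. For a single step of length $\Delta t$, such methods therefore have no finite worst-case factor, whereas the threshold for efficient algorithms is $1+\|\ell\|\Delta t+O((\|\ell\|\Delta t)^3)$.

Algorithm 1 is not a real-time replacement for `DaTaReach`. Our proof takes $r$ of order $\delta^{-(n+2)}$, so the polynomial has a large degree.

## VI. Conclusion

For a given control signal and fixed state dimension, the worst-case conservatism of on-the-fly reachability can be reduced from an unbounded factor to any factor above $1+\sinh\lambda$. With at least three states and ten inputs, no efficient algorithm goes below this value unless P = NP. We leave open the threshold for fewer states or inputs, and the best factor attainable in time polynomial in the state dimension.

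## References

[1] F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, "On-the-fly control of unknown smooth systems from limited data," arXiv:2009.12733, 2020.

[2] F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, "On-the-fly control of unknown systems: From side information to performance guarantees through reachability," arXiv:2011.05524, 2020.

[3] F. Djeumou and U. Topcu, "Learning to reach, swim, walk and fly in one trial: Data-driven control with scarce data and side information," arXiv:2106.10533, 2021.

[4] A. Mesbah and C. K. Verginis, "Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning," arXiv:2612.28358, 2026.

[5] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, 2004.

[6] A. Alanwar, A. Koch, F. Allgöwer, and K. H. Johansson, "Data-driven reachability analysis from noisy data," arXiv:2105.07229, 2021.

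[7] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[8] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[9] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Appl. Math.*, 1998.

[10] J. Miller, D. Henrion, M. Sznaier, and M. Korda, "Peak estimation for uncertain and switched systems," arXiv:2103.13017, 2021.

[11] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[13] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen, "Computational complexity of norm-maximization," *Combinatorica*, 1990.

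[14] A. Brieden, "Geometric optimization problems likely not contained in APX," *Discrete Comput. Geom.*, 2002.

[15] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *SODA*, 2012.

[16] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413, 2014.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 1934.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

## Appendix

### Proof of Lemma 1

Let $\Gamma$ be a rational grid that comes within distance $\vartheta$ of every point of the ball of radius $B$ about $\xi$. Choose $\vartheta$ and $h$ so that $\vartheta+\lambda(Bh+\vartheta)\le\eta/2$. For fixed $n$, both $J$ and $|\Gamma|$ can be taken polynomial in $1+B/\eta$.

A consistent system defines the field
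$$F_i(x)=\frac1h\int_{ih}^{(i+1)h}\big(f(x)+G(x)v(t)\big)\,dt. \tag{4}$$
This field satisfies property 1 without the additive $\eta$. Let $y_j$ be a grid point nearest to the state at time $jh$. During step $i$, the state stays within $Bh+\vartheta$ of $y_i$. Hence (1) holds with $\eta/2$ in place of $\eta$.

Take as unknowns the values of all entries of $f$ and $G$ on $\Gamma$ and at the sampled states. Impose the data equations, the bound $M$, and all pairwise Lipschitz inequalities. For a decoupled entry, measure distances only in the states on which it may depend.

Every solution extends to a consistent system. Indeed, extend an entry $g$ with bound $L_g$ by McShane's formula $\min_{x'}\{g(x')+L_g\operatorname{dist}(x,x')\}$ [17], and truncate at $\pm M$. Thus these constraints define a nonempty bounded polytope $P_0$ whose image under (4) consists exactly of the fields of consistent systems.

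The constraint matrix of $P_0$ is rational, but the right-hand sides contain square roots. Round them up to obtain $P_1\supseteq P_0$. By the sensitivity bound for linear inequalities [18, Ch. 10], each point of $P_1$ is within $H$ times the rounding error of $P_0$, where $\log H$ is polynomial in the size of the matrix.

Let $\mathcal P$ be the image of $P_1$. With polynomially many bits of precision, every member of $\mathcal P$ is entrywise within $\eta/2$ of the field of a consistent system. Properties 1 and 2 follow, and property 3 follows from $P_0\subseteq P_1$. ∎

### Proof of Theorem 1

For fixed $r$, the linear programs have polynomial size. Given a path $y$ of some $F\in\mathcal P$, set $p^\alpha=1$ if $y$ satisfies $\alpha$, set $p^\alpha=0$ otherwise, and put $\Phi^\alpha=p^\alpha F$. This is feasible with $b^\star=y_J$. Lemma 1 then gives $\mathcal R(1)\subseteq\mathcal R^+$.

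To bound the width, fix an accepted point $b^\star$ and a corresponding feasible solution. Let $\theta\in(0,1)$ and $\omega=W+\eta$. All constants in $O(\cdot)$ depend only on $n$ and $\lambda$.

Whenever $p^\alpha>0$, put $F^\alpha=\Phi^\alpha/p^\alpha\in\mathcal P$. Call $\alpha$ *active* if $p^\alpha>0$ and $|\alpha|\le r$. For active $\alpha$, let $\mathbb E_j^\alpha$ denote expectation over $b\in\Gamma$ with weights $p^{\alpha+(j,b)}/p^\alpha$. Choose a path $y^\alpha$ of $F^\alpha$ as in property 2 of Lemma 1, and define
$$\bar x_j^\alpha=\mathbb E_j^\alpha[b],\qquad e_j^\alpha=\bar x_j^\alpha-y_j^\alpha,\qquad Q_i^\alpha(x)=\mathbb E_i^\alpha\big[F_i^{\alpha+(i,b)}(b)\big]-F_i^\alpha(x).$$
Combining (1) and (3) gives
$$e_j^\alpha=h\sum_{i<j}Q_i^\alpha(y_i^\alpha)+O(\eta). \tag{5}$$
By (2), $F^\alpha=\mathbb E_i^\alpha[F^{\alpha+(i,b)}]$. Property 1 of Lemma 1 therefore yields
$$|(Q_i^\alpha(x))_k|\le\ell_k\,\mathbb E_i^\alpha\|b-x\|+\eta, \tag{6}$$
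$$\|Q_i^\alpha(x)-Q_i^\alpha(x')\|\le\lambda\|x-x'\|+O(\eta). \tag{7}$$

*Step 1: A rough bound.* Let $S_j$ consist of all $b$ with $p^{\{(j,b)\}}>0$ and all $y_j^\alpha$ with $\alpha$ active. Let $D_j$ be its diameter. By (2), enlarging a condition cannot increase its weight. Thus every $\mathbb E_j^\alpha$ is supported in $S_j$.

The points $y_j^\alpha$ lie within $W+2\eta$ of one another. If $\alpha=\{(j,b)\}$ is active, then $b-y_j^\alpha=e_j^\alpha$. Hence (5) and (6) give
$$D_j\le W+2\lambda h\sum_{i<j}D_i+O(\eta).$$
The discrete Grönwall inequality shows that $D_j=O(\omega)$.

*Step 2: Choosing a condition.* Choose a point $\gamma_i\in S_i$ and a $\theta\omega$-net $N_i\subseteq S_i$ with $O(\theta^{-n})$ points. Define
$$Z_i^\alpha=\big(\bar x_i^\alpha-\gamma_i,\ (Q_i^\alpha(x))_{x\in N_i}\big),\qquad \|Z^\alpha\|_h^2=h\sum_{i<J}\|Z_i^\alpha\|^2 .$$
Step 1 and (6) give $\|Z^\alpha\|_h^2=O(\theta^{-n}\omega^2)$.

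The vector $p^\alpha Z_i^\alpha$ is a linear function of the variables $(p^{\alpha+(i,b')},\Phi^{\alpha+(i,b')})_{b'\in\Gamma}$, with coefficients independent of $\alpha$. Applying (2) to these variables shows that
$$\mathbb E_j^\alpha\big[Z^{\alpha+(j,b)}\big]=Z^\alpha\qquad\text{for active }\alpha\text{ with }|\alpha|\le r-1.$$

Start from the empty condition and repeat the following $r$ times: draw $j$ uniformly from $\{0,\dots,J-1\}$, draw $b$ from the law defining $\mathbb E_j^\alpha$, and add $(j,b)$ to $\alpha$. Along this process, $Z^\alpha$ is a martingale. Its increments are orthogonal, so their expected squared norms sum to $O(\theta^{-n}\omega^2)$.

Take $r$ to be a sufficiently large multiple of $\theta^{-n-2}$. Then some active $\alpha$ with $|\alpha|\le r-1$ satisfies
$$h\sum_{j<J}\mathbb E_j^\alpha\big\|Z^{\alpha+(j,b)}-Z^\alpha\big\|_h^2\le\theta^2\omega^2. \tag{8}$$
We fix this $\alpha$.

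*Step 3: The error depends stably on $Z$.* Let $\beta$ be active. Applying (7) with a net point within $\theta\omega$ of $y_i^\alpha$ gives
$$\|Q_i^\beta(y_i^\beta)-Q_i^\alpha(y_i^\alpha)\|\le\lambda\|y_i^\beta-y_i^\alpha\|+\|Z_i^\beta-Z_i^\alpha\|+O(\theta\omega+\eta).$$
Also, $\|y_i^\beta-y_i^\alpha\|\le\|Z_i^\beta-Z_i^\alpha\|+\|e_i^\beta-e_i^\alpha\|$. Insert both bounds into (5). The Cauchy–Schwarz and Grönwall inequalities give
$$\max_j\|e_j^\beta-e_j^\alpha\|=O\big(\|Z^\beta-Z^\alpha\|_h+\theta\omega+\eta\big). \tag{9}$$

*Step 4: The variance of the state.* Let $c_j$ be the center of the interval hull of $\mathcal R(jh)$. For active $\beta=\alpha+(j,b)$, we have $b=y_j^\beta+e_j^\beta$ and $\|y_j^\beta-c_j\|\le W/2+\eta$. Therefore
$$\|b-(c_j+e_j^\alpha)\|\le W/2+\eta+\|e_j^\beta-e_j^\alpha\|.$$
The mean minimizes the expected squared distance, so
$$\big(\mathbb E_j^\alpha\|b-\bar x_j^\alpha\|^2\big)^{1/2}\le W/2+\tau_j,\qquad \tau_j=\eta+\big(\mathbb E_j^\alpha\|e_j^{\alpha+(j,b)}-e_j^\alpha\|^2\big)^{1/2}.$$
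By (8) and (9), $h\sum_{j<J}\tau_j=O(\theta\omega+\eta)$. The vector $b-y_j^\alpha$ has mean $e_j^\alpha$, so its second moment equals its variance plus $\|e_j^\alpha\|^2$. Hence
$$\mathbb E_j^\alpha\|b-y_j^\alpha\|\le\sqrt{W^2/4+\|e_j^\alpha\|^2}+\tau_j. \tag{10}$$

*Step 5: Comparison.* Put $\sigma_j=\lambda h\sum_{i<j}\mathbb E_i^\alpha\|b-y_i^\alpha\|$. By (5) and (6),
$$|(e_j^\alpha)_k|\le(\ell_k/\lambda)\sigma_j+O(\eta). \tag{11}$$
In particular, $\|e_j^\alpha\|\le\sigma_j+O(\eta)$, and (10) yields
$$\sigma_j\le\lambda h\sum_{i<j}\sqrt{W^2/4+\sigma_i^2}+O(\theta\omega+\eta).$$

The function $\phi(t)=(W/2)\sinh(\lambda t)$ has the nondecreasing derivative $\lambda\sqrt{W^2/4+\phi^2}$. Thus
$$\phi(jh)\ge\lambda h\sum_{i<j}\sqrt{W^2/4+\phi(ih)^2}.$$
The map $\sigma\mapsto\sqrt{W^2/4+\sigma^2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Grönwall's inequality, applied to the positive part of $\sigma_j-\phi(jh)$, gives
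$$\sigma_J\le(W/2)\sinh\lambda+O(\theta W+\eta).$$

Finally, $p^{\{(J,b^\star)\}}=1$ forces $\bar x_J^\alpha=b^\star$, so $b^\star=y_J^\alpha+e_J^\alpha$. By (11), coordinate $k$ of $b^\star$ lies within
$$\frac{\ell_k}{\lambda}\,\frac W2\sinh\lambda+O(\theta W+\eta)$$
of the $k$th side of the interval hull of $\mathcal R(1)$. This holds for every accepted point. Since $\|\ell\|\le\lambda$,
$$\operatorname{wd}(\mathcal R^+)\le\operatorname{wd}(\mathcal R(1))+W\sinh\lambda+O(\theta W+\eta).$$
Take $\theta$ and $\eta$ to be small multiples of $\min\{\delta,1\}$ and $\varepsilon$, respectively. ∎

### Proof of Lemma 2

An instance of Smooth Label Cover consists of a regular graph, a label set $\Sigma$, and a map $\pi_{e,i}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $i$ of $e$. A labeling of the vertices satisfies an edge if the labels of its endpoints have the same image. We use the following result of [15], as stated in [16, Theorem 2.1].

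*For all $\zeta,\gamma>0$, with label sets of constant size, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a $\zeta$ fraction. Moreover, for each vertex $i$ and distinct labels $l,l'$, at most a $\gamma$ fraction of the edges $e$ at $i$ have $\pi_{e,i}(l)=\pi_{e,i}(l')$.*

Put $\beta=\delta^2/4$, $\gamma=\beta^4/64$, and $\zeta=\delta\beta^4/256$. As in [16], consider families of vectors $q_i\in\mathbb R^\Sigma$ such that, for every edge $e=\{i,i'\}$ and every $o\in\Sigma'$,
$$\sum_{l\in\pi_{e,i}^{-1}(o)}q_i(l)=\sum_{l\in\pi_{e,i'}^{-1}(o)}q_{i'}(l). \tag{12}$$
Let $\mathcal V_0$ consist of the resulting vectors $a=(\langle\sigma,q_i\rangle)$, indexed by the vertices $i$ and by $\sigma\in\{-1,1\}^\Sigma$. Repeat all coordinates equally often, if necessary, so that $d_0\ge1/\delta$. The indicator vectors of a satisfying labeling give a vector in $\mathcal V_0\cap\{-1,1\}^{d_0}$.

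Conversely, suppose that $a\in\mathcal V_0$ has $\|a\|_\infty=1$ and $\|a\|_1>\delta d_0$. Then $\|q_i\|_1\le1$, and
$$\mathbb E_\sigma|\langle\sigma,q_i\rangle|\le\|q_i\|\le\|q_i\|_\infty^{1/2}.$$
Thus at least a $\delta/2$ fraction of the vertices have $\|q_i\|_\infty\ge\beta$. By regularity, at least a $\delta/2$ fraction of the edges touch such a vertex.

Define the collision mass of $(e,i)$ as the sum of $|q_i(l)q_i(l')|$ over ordered pairs $l\ne l'$ with the same image under $\pi_{e,i}$. Its average over the edges at $i$ is at most $\gamma$. By Markov's inequality, the fraction of edges with collision mass above $\beta^2/8$ at some endpoint is at most $\beta^2/4\le\delta/4$. Discard these edges.

There remains at least a $\delta/4$ fraction of edges $e=\{i,i'\}$ with $|q_i(l)|\ge\beta$ for some $l$. On such an edge, the other entries in the fiber of $l$ have total absolute value at most $\beta/8$. Both sides of (12) for this fiber therefore have absolute value at least $\beta/2$. Squaring the right side gives
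$$\beta^2/4\le\max_{l'}|q_{i'}(l')|+\beta^2/8,$$
where $l'$ ranges over the matching fiber at $i'$.

Now label each vertex independently and uniformly among its labels of weight at least $\beta^2/8$ in absolute value, or arbitrarily if there are none. Each list has at most $8/\beta^2$ members, so each of these edges is satisfied with probability at least $\beta^4/64$. Hence some labeling satisfies at least a $\zeta$ fraction of the edges. ∎

### Proof of Lemma 3

*Short equations.* Scale each equation defining $\mathcal V$ so that its coefficients have absolute sum at most one, and introduce variables for its partial sums. We obtain variables $y_1,\dots,y_q$, of which the first $d$ form $a$, and equations
$$\theta_1y_{j_1}+\theta_2y_{j_2}+\theta_3y_{j_3}=0,\qquad |\theta_1|,|\theta_2|,|\theta_3|\le1. \tag{13}$$
A vector $a$ lies in $\mathcal V$ exactly when it extends to a solution $y$, and then $\|y\|_\infty=\|a\|_\infty$. We require $1/\mu$ to be at least the number of variables and the number of equations. Put $c=\mu^2/800$ and $t_j=1+j\mu$.

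*The true system.* In setting (A), fix a smooth $\chi:\mathbb R\to[-3,3]$ with $|\chi'|\le1$ and $\chi(t)=t$ on $[0,2]$. In setting (B), let $\chi=0$.

Let $f^\star=(1,0,0)$. The last three columns of $G^\star$ form the identity matrix. Its first seven columns vanish in row 1, and in each of rows 2 and 3 they equal
$$\big(0,\ 0,\ \chi(s),\ \chi(s),\ \chi(z_2),\ \chi(z_2),\ \chi(z_2)\big).$$

For a candidate system and a row $k\in\{2,3\}$, write $g_l=G_{k,l}$ and $\tilde g_l=G_{k,l}-G^\star_{k,l}$. In setting (B), the decoupling information says that $g_3$ depends only on $z_2$, and that $g_5$ and $g_6$ depend only on $s$.

*The data.* A *probe* at $x$ consists of two samples of the true system at $x$, with inputs $0$ and $u$. It imposes exactly $f(x)=f^\star(x)$ and $(G-G^\star)(x)u=0$. A probe can thus impose any homogeneous linear equation on $\tilde g_1(x),\dots,\tilde g_7(x)$, in both rows at once.

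All probes lie in the plane $z_3=0$, whose points we write as $(s,z_2)$. The horizontal wires are $[0,2]\times\{t_j\}$ for $1\le j\le q$. The vertical wires are $\{i\mu\}\times[0,2]$ for $1\le i\le2/\mu$. We impose the following equations.

- **(P1)** $\tilde g_1=0$ at the origin.
- **(P2)** $\tilde g_3+\tilde g_4=0$ at both ends of each horizontal wire, and $\tilde g_5+\tilde g_6+\tilde g_7=0$ at both ends of each vertical wire.
- **(P3)** For each $j$: $\tilde g_2=0$ at $(0,t_j)$, and $\tilde g_2=\tilde g_3$ at $(c,t_j)$.
- **(P4)** For the $i$th equation (13), with $s=1+i\mu$: $\tilde g_5=\tilde g_3$ at $(s,t_{j_1})$, $\tilde g_6=\tilde g_3$ at $(s,t_{j_2})$, and $\theta_1\tilde g_5+\theta_2\tilde g_6+\theta_3\tilde g_3=0$ at $(s,t_{j_3})$.
- **(P5)** For each $s\in\{\mu,\dots,1\}$, with one $j$ such that $s\in I_j$: $\tilde g_5=\tilde g_3$ at $(s,t_j)$, and $c\,\tilde g_1=\psi_j'(s)\tilde g_5/K$ at $(s,0)$.

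All samples are rational, and they lie on one trajectory. To see this, take a smooth curve that visits the sampled states with the sampled velocities and ends at the origin. Choose the first seven inputs to match the samples. The last three inputs can make the true system follow the curve, and they then vanish at the sampling times.

*Property 1.* Row 1 is constant, so (P1) gives $f_1=1$ and $G_{1,1}=0$.

We claim that $\tilde g_3$ is constant on each horizontal wire, and that $\tilde g_5$ and $\tilde g_6$ are constant on each vertical wire. In setting (B), this follows from decoupling. In setting (A), (P2) says that $g_3+g_4$ increases by $4$ along a segment of length $2$. Both functions are $1$-Lipschitz, so both have slope exactly one along the whole segment. The same argument applies to $g_5+g_6+g_7$.

Write $cy_j$ for the value of $\tilde g_3$ on the $j$th horizontal wire. Since $g_2$ is $1$-Lipschitz, (P3) gives $|y_j|\le1$. By (P4), $y$ solves (13). Finally, (P5) gives the stated values of $f_k$ and $g_1$, with $a^k=(y_1,\dots,y_d)$.

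*Property 2.* Keep row 1 and the last three columns as in the true system. For row $k$, extend $a^k$ to a solution $y$ with $\|y\|_\infty<1$.

Set $f_k=\varphi(z)$ and $g_1=\Psi_{a^k}'(s)/K$. Both satisfy their bounds. Every probe has $z=0$ or $\|z\|\ge1$, so $f_k$ vanishes at all probes.

Let $g_2$ be a sum of radial $\mathscr C^1$ bumps of radius $c$, with centers $(c,t_j,0)$ and heights $cy_j$. Their supports are disjoint. Their slopes can be kept below one because $|y_j|<1$.

For the remaining entries, prescribe $\tilde g_3=-\tilde g_4=cy_j$ on the $j$th horizontal wire. On each vertical wire, give $\tilde g_5$ and $\tilde g_6$ the constant values that (P4) and (P5) copy from the horizontal wires, or zero if no value is copied. Put $\tilde g_7=-\tilde g_5-\tilde g_6$ there. All probes are now satisfied, and all prescribed constants have absolute value at most $2c$.

It remains to interpolate. Given $|c_i|\le2c$ for $i\in\mathbb Z$, we need a $1$-Lipschitz $\mathscr C^1$ function $H$ with $|H|\le4$ and $H(s,i\mu)=\chi(s)+c_i$. For vertical wires, we exchange the two arguments.

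Put $\beta=\mu/40$ and $S(t)=\sin(\pi t/\mu)$. For $t\in[i\mu,(i+1)\mu]$, define
$$H(s,t)=\chi(s)\big(1-\beta^2S(t)^2\big)+\frac{c_i+c_{i+1}}2+\frac{c_i-c_{i+1}}2\cos\frac{\pi(t-i\mu)}{\mu}.$$
This function is $\mathscr C^1$, has the required values, and satisfies $|H|\le4$. Furthermore,
$$|\partial_sH|\le1-\beta^2S^2,\qquad |\partial_tH|\le\frac{6\pi\beta^2+2\pi c}{\mu}|S|=\frac\pi4\beta|S|.$$
Hence $\|\nabla H\|^2\le(1-\beta^2S^2)^2+\beta^2S^2\le1$. In setting (B), $H$ does not depend on its first argument, as the decoupling requires. ∎

### Proof of Theorem 2

Fix a small rational $\delta>0$. Choose rationals $L,\nu>0$ with
$$\sqrt2L\ge(1-\delta)\lambda,\qquad\sqrt2(L+\nu)\le\lambda .$$
Given $\mathcal V_0$ from Lemma 2, let $\mathcal V=\mathcal V_0\times\mathbb R$ and $d=d_0+1$. Put $\rho=\nu/K$, enlarging $K$ by a constant factor if necessary so that $\sqrt2\rho e^\lambda\le1/2$.

Apply Lemma 3 with $(L+2\nu)\mu\le\delta\rho$. Take $\xi=0$, $T=1$, and $v=(\nu,0,\dots,0)$. Then $\ell=(0,L+\nu,L+\nu)$, so we have a $\lambda$-instance. Its size and $1/\rho$ are polynomial in the size of $\mathcal V_0$.

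*A general estimate.* Consider any consistent system under an input $\sigma(t)v$ with $|\sigma|\le1$. Then $s(t)=t$. Compare $(t,z)$ with a point $(i\mu,0)$ from property 1 of Lemma 3 such that $|t-i\mu|\le\mu$. This gives
$$|\dot z_k-\rho\,\sigma\Psi_{a^k}'(t)|\le(L+\nu)(\|z\|+\mu)+\nu\mu\le\frac{\lambda}{\sqrt2}\|z\|+\delta\rho .$$
Let $A(t)=\int_0^t\sigma\,(\Psi_{a^2}',\Psi_{a^3}')$. Grönwall's inequality yields
$$\|z(t)-\rho A(t)\|\le\rho e^\lambda\Big(\lambda\int_0^1\|A\|+2\delta\Big). \tag{14}$$
In this proof $\sigma=1$, so $A=(\Psi_{a^2},\Psi_{a^3})$ takes values in $[-1,1]^2$.

*The NO case.* We have
$$\int_0^1|\Psi_{a^k}|\le\frac{\|a^k\|_1}{d}\le\frac{\delta d_0+1}{d}\le2\delta .$$
The right side of (14) is therefore at most $C_\lambda\delta\rho$, where $C_\lambda=(4\lambda+2)e^\lambda$. Consequently,
$$W\le2\sqrt2\,\rho\,(1+C_\lambda\delta). \tag{15}$$

*The YES case.* Let $a\in\mathcal V_0\cap\{-1,1\}^{d_0}$ and $\iota\in\{-1,1\}$. Take
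$$a^2=(a,\iota),\qquad a^3=(-a,\iota),\qquad\varphi(z)=\iota L\min\{\|z\|,(1-\|z\|)_+\}.$$
The resulting vector field under $v$ is a uniform limit of those supplied by property 2 of Lemma 3. Its final state is thus a limit of final states of $\mathscr C^1$ consistent systems.

Its trajectory has the form
$$z(t)=\rho A(t)+\iota\,\zeta(t)(1,1),\qquad\zeta(0)=0,\quad\dot\zeta=|\varphi(z)|\ge0 .$$
From $\dot\zeta\le L\|z\|\le\lambda(\rho+\zeta)$, we get $\|z\|\le\sqrt2\rho e^\lambda\le1/2$. Hence $\dot\zeta=L\|z\|$ throughout.

Whenever $\psi_j(t)=1$ for some $j<d$, the vector $A(t)=\pm(1,-1)$ is orthogonal to $(1,1)$. At those times,
$$\dot\zeta=\sqrt2L\sqrt{\rho^2+\zeta^2},\qquad\text{that is,}\qquad\frac{d}{dt}\operatorname{arsinh}\frac\zeta\rho=\sqrt2L .$$
These times have measure $(1-\delta)(1-1/d)\ge1-2\delta$, and $\zeta$ never decreases. Therefore $\zeta(1)\ge\rho\sinh((1-3\delta)\lambda)$.

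Since $A(1)=\iota(1,1)$, we have $z(1)=\iota(\rho+\zeta(1))(1,1)$. Using both signs of $\iota$ gives
$$\operatorname{wd}(\mathcal R(1))\ge2\sqrt2\,\rho\,\big(1+\sinh((1-3\delta)\lambda)\big). \tag{16}$$

*Separation.* Since $\kappa<1+\sinh\lambda$, we may choose $\delta$ at the outset so that
$$\kappa(1+C_\lambda\delta)+\delta<1+\sinh((1-3\delta)\lambda).$$
Run an efficient algorithm of factor $\kappa$ with $\varepsilon=\delta\rho$. It takes polynomial time. By (15) and (16), the width of its output distinguishes the two cases of Lemma 2. ∎

### Proof of Theorem 3

For the first variant, repeat the preceding construction with $\mathcal V=\mathcal V_0\times\{0\}$, so that $A(1)=0$. In the NO case, (14) gives $\operatorname{wd}(\mathcal R(1))\le2\sqrt2C_\lambda\delta\rho$. In the YES case, take $a^2=(a,0)$ and $a^3=(-a,0)$. The same calculation gives $\operatorname{wd}(\mathcal R(1))\ge2\sqrt2\rho\sinh((1-3\delta)\lambda)$.

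For the second variant, keep $\mathcal V=\mathcal V_0\times\mathbb R$ and use the control box $[-\nu,\nu]\times\{0\}^9$. Each $\psi_j$ has total variation at most two. In the NO case, each component of $A$ is therefore bounded by $2\|a^k\|_1\le4\delta d$. By (14), $W=O(\delta d\rho)$, with a constant depending only on $\lambda$.

In the YES case, take $\varphi=0$, $a^2=(a,1)$, $a^3=0$, and the piecewise-constant signals $\sigma=\pm\operatorname{sign}\Psi_{a^2}'$. They give $z_2(1)=\pm(2d-1)\rho$, again as limits of $\mathscr C^1$ consistent systems.

In both variants, the ratio between the two cases tends to infinity as $\delta\to0$. With $\varepsilon=\delta\rho$ and $\delta$ small, any constant factor would distinguish them. ∎

### Proof of Theorem 4

Use the instance from the proof of Theorem 2 with $\mathcal V=\mathbb R^d$ and $\delta=1/8$. Since $\|A\|\le\sqrt2$, (14) gives $W=O(\rho)$, with a constant depending only on $\lambda$.

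Let $\mathbf 1$ be the all-ones vector. Apply property 2 of Lemma 3 with $\varphi=0$, $a^2=\pm\frac12\mathbf 1$, and $a^3=0$. It shows that $\mathcal H(s,z)$ contains both vectors
$$\big(1,\ \pm\tfrac12\rho\,|\Psi_{\mathbf 1}'(s)|,\ 0\big).$$
Keeping the same sign at all times gives two solutions of the inclusion with $z_2(1)=\pm(2d-1)\rho/2$. Every enclosure of the inclusion thus has width at least $(2d-1)\rho$, which exceeds $\kappa W$ for large $d$. ∎
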